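# The Sharp Recovery Threshold of Gromov–Wasserstein Graph Alignment with Shortest-Path Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to align two graphs is to solve the Gromov–Wasserstein (GW) problem between their shortest-path metrics. Convergent solvers exist, but their guarantees do not say whether the output is the right alignment. We answer this question for correlated Erdős–Rényi graphs, for average degrees $\lambda$ from just above the connectivity threshold to a small power of $n$. An explicit signal-to-noise ratio $K$ determines the outcome. The accuracy of every global minimizer is asymptotically the positive root of $\alpha=\mathbb P(Z^2\le K\alpha)$, where $Z$ is standard normal. Every stationary point has either this accuracy or vanishing accuracy, and exact recovery has a sharp threshold at $K=2\log n$. At fixed edge correlation $s<1$, recovery requires $\lambda=\exp(\Omega(\sqrt{\log n}))$, although logarithmic degree suffices information-theoretically. At this scale the transition is re-entrant: as $\lambda$ increases, the optimum alternates between exact recovery and vanishing accuracy at least order $\sqrt{\log n}$ times. The proof rests on an entrywise formula for the GW gradient that holds at all couplings simultaneously.

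## 1 Introduction

Let $G$ and $G'$ be connected graphs on $[n]$, with shortest-path distance matrices $C$ and $C'$. Let $\mathcal U$ be the polytope of nonnegative $n\times n$ matrices whose row and column sums equal $1/n$. The squared-loss GW problem [2, 3] minimizes $\sum_{i,j,k,l}(C_{ik}-C'_{jl})^2\Pi_{ij}\Pi_{kl}$ over $\mathcal U$. It is equivalent to

$$\min_{\Pi\in\mathcal U}\ f(\Pi):=-\langle C\Pi C',\Pi\rangle. \tag{1.1}$$

A coupling $\Pi$ is *stationary* if $\langle\nabla f(\Pi),\Pi'-\Pi\rangle\ge0$ for all $\Pi'\in\mathcal U$. Rescaling $C$ or $C'$ changes neither the minimizers nor the stationary points.

Liang and Yang [1] prove that an inexact projected gradient method (iPG) converges to a stationary point of (1.1). They test it by aligning an Erdős–Rényi graph with a noisy relabeled copy, using shortest-path costs, and they score the output against the hidden permutation. This use of (1.1) relies on a premise that convergence theory does not address. *When do the stationary points of (1.1), or even its global minimizers, agree with the hidden permutation?*

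We study this question in the correlated Erdős–Rényi model [10]. Independently for each pair of vertices, the pair is an edge of $G$ with probability $p$, an edge of $G'$ with probability $p$, and an edge of both with probability $ps$. We put $\lambda=np$. Problem (1.1) is equivariant under relabeling, so we take the hidden permutation to be the identity. The planted coupling is then $\Pi^*=I/n$, and the *accuracy* of a coupling is

$$\alpha(\Pi):=\operatorname{tr}\Pi\in[0,1].$$

**Contributions.**

- **The accuracy of minimizers and stationary points.** We determine the limiting accuracy of every global minimizer of (1.1). Every stationary point has this accuracy or accuracy $o(1)$, and its support contains no larger fraction of the true pairs.
- **A sharp, re-entrant threshold.** We find the threshold for exact recovery, including its constant. For fixed $s$, recovery fails below $\log\lambda\approx\sqrt{\frac12\log(1/s)\log n}$ and is exact above $\log\lambda\approx\sqrt{\log(1/s)\log n}$. In between, the outcome depends on the fractional part of $\log n/\log\lambda$.
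- **Consequences for solvers.** In the failure regime, iPG loses the alignment from every initial point, including the true one. In the exact recovery regime, with small tolerances, it converges to the true alignment from every coupling of constant accuracy.

### 1.1 Related Work

**GW for graphs.** Shortest-path costs are used in graph comparison [4] and in single-cell alignment [5]. Breitung, Gervens and Pörzgen [6] prove that the resulting problem is NP-hard. Mémoli [2] observed that the GW loss dominates the mismatch between the eccentricities of matched points. The competition between this mismatch and the planted signal drives our results.

**Relaxations of random graph matching.** The closest earlier result is that of Lyzinski et al. [7]. They show that (1.1), with *adjacency matrices* in place of $C$ and $C'$, is minimized by the hidden permutation for dense correlated graphs. Convex relaxations built from adjacency or Wigner matrices are analyzed in [8, 9]. These works use the independence of the matrix entries, which a distance matrix lacks. We know of no earlier recovery or failure theorem for (1.1) on sparse correlated graphs.

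**Thresholds for other methods.** Exact recovery is information-theoretically possible once $\lambda s\ge(1+\delta)\log n$ [11]. At logarithmic degree it is achievable in polynomial time when $s$ is close to $1$ [12], and more generally when $s^2$ exceeds Otter's constant $0.338\ldots$ [13, 14]. The failure proved here is therefore caused by the objective (1.1), and it occurs on instances that other methods solve efficiently.

**Tools.** The Poisson approximation of distances in a random graph, and its dependence on the fractional part of $\log n/\log\lambda$, are classical [16, 17]. Mossel and Xu [15] use intersections of large neighborhoods for seeded matching. To obtain uniformity over couplings, we combine a vertex-removal argument with Maurey's sampling method [18].

**Notation.** We write $L=\log n$, $H=G\cup G'$ and $J=G\cap G'$. The ball of radius $t$ around a vertex or set $S$ in a graph $X$ is $B^X_t(S)$, and it is empty for $t<0$. We abbreviate $B_t=B^G_t$ and $B'_t=B^{G'}_t$. The standardized degrees and their standardized difference are

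$$x_i=\frac{\deg_Gi-\lambda}{\sqrt\lambda},\qquad y_i=\frac{\deg_{G'}i-\lambda}{\sqrt\lambda},\qquad z_i=\frac{x_i-y_i}{\sqrt{2(1-s)}}.$$

We put $\eta=\sqrt{L/\lambda}$ and $\zeta=\eta\log\lambda$. For a standard normal $Z$, let $F(\tau)=\mathbb P(Z^2\le\tau)$. "With high probability" means with probability tending to $1$ as $n\to\infty$.

## 2 The Recovery Threshold

The parameters $\lambda$ and $s$ may depend on $n$. Throughout, we assume that for some constant $s_0>0$,

$$s_0\le s<1,\qquad \log n\le\lambda\le n^{1/500},\qquad \frac{(1-s)^2\lambda}{\log n\,(\log\lambda)^2}\to\infty. \tag{2.1}$$

The last condition says that $\zeta=o(1-s)$. For fixed $s$, it asks only that $\lambda\gg\log n\,(\log\log n)^2$. Implied constants may depend on $s_0$.

Write $\log n/\log\lambda=r+\theta$, with $r$ an integer and $0\le\theta<1$. Put $\mu_t=\lambda^t/n$ and $\nu_t=s^t\mu_t$, and define

$$a=\sum_{t=0}^{r+1}\mu_te^{-\mu_t},\qquad b=\sum_{t=0}^{r+1}e^{-2\mu_t}(e^{\nu_t}-1),\qquad \kappa=\frac{\lambda b}{a^2},\qquad K=\frac{\kappa}{1-s}. \tag{2.2}$$

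The quantity $a$ measures how strongly a distance depends on the degrees of its endpoints. The quantity $b$ measures the covariance of $C_{ik}$ and $C'_{ik}$ created by paths present in both graphs. When $\theta$ stays away from $0$ and $1$, Lemma A.1 gives

$$K\sim\frac{s^r\lambda^{1+\theta}}{1-s}.$$

The function $F$ is strictly concave on $[0,\infty)$, with $F(0)=0$ and $F'(0+)=\infty$. Hence

$$\alpha=F(K\alpha) \tag{2.3}$$

has exactly one positive root $\alpha_*(K)$. This root increases continuously from $\alpha_*(0):=0$ to $\alpha_*(\infty):=1$.

**Theorem 2.1.** *Assume (2.1) and fix $\delta\in(0,1)$. With high probability, the following statements hold, with $o(1)$ terms that are uniform over couplings.*

1. ***(Stationary points)*** *Every stationary point of (1.1) has accuracy $o(1)$ or $\alpha_*(K)+o(1)$.*
2. ***(Global minimizers)*** *Every global minimizer has accuracy $\alpha_*(K)+o(1)$.*
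3. ***(Support)*** *Every stationary point $\Pi$ has $\Pi_{ii}>0$ for at most $(\alpha_*(K)+o(1))n$ vertices $i$.*
4. ***(Exact recovery)*** *If $K\ge(2+\delta)\log n$, then $\Pi^*$ is the unique global minimizer, and it is the only stationary point with accuracy at least $\delta$. If $K\le(2-\delta)\log n$, then $\Pi^*$ is not stationary.*

Statement 3 shows that rounding within the support cannot improve on $\alpha_*(K)$. When $K\to0$, almost every vertex gives mass exactly zero to its true partner.

The theorem follows from a description of the gradient. Let $c=\sum_{t=0}^{r+1}e^{-\mu_t}$ and define

$$\Gamma_\Pi(k,l)=\sum_{i,j}\Pi_{ij}(C_{ik}-c)(C'_{jl}-c).$$

On $\mathcal U$, the objective $f(\Pi)$ equals $-\langle\Gamma_\Pi,\Pi\rangle$ plus a constant. Thus $\Pi$ is stationary exactly when it maximizes $\langle\Gamma_\Pi,\cdot\rangle$ over $\mathcal U$.

**Proposition 2.1 (Uniform gradient formula).** *Assume (2.1). With high probability, every $\Pi\in\mathcal U$ has an exceptional set $T_\Pi$ of at most $\lambda^{73}$ vertices, with $T_{\Pi^*}=\emptyset$, such that for all $k,l\notin T_\Pi$,*

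$$\frac\lambda{a^2}\Gamma_\Pi(k,l)=x_ky_l+x^\top\Pi y+\kappa\,\alpha(\Pi)\mathbf 1_{k=l}+O\big(\zeta(1+\kappa+x_k^2+y_l^2)\big). \tag{2.4}$$

**Remark 2.1 (Reading the formula).** The term $x_ky_l$ rewards matching vertices of equal degree. The diagonal term rewards a true match, in proportion to the accuracy already achieved. Keeping vertex $i$ with its true partner costs $(1-s)z_i^2$ in the first term and gains $\kappa\alpha$ in the second. This explains (2.3). The exact recovery threshold comes from $\max_i z_i^2\approx2\log n$.

The main difficulty in Proposition 2.1 is that $\Pi$ may depend on the graphs. For any given pair $(k,l)$, a coupling can be tailored to align the distances from $k$ with those from $l$. We show that no coupling can be tailored to many well-separated pairs at once.

## 3 Consequences for Graph Alignment

**Corollary 3.1 (Phase diagram at constant noise).** *Fix $s,\delta\in(0,1)$, assume (2.1), and put*

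$$\chi=\frac{(\log\lambda)^2}{\log(1/s)\,\log n}.$$

*Say that GW fails if, with high probability, all stationary points have accuracy $o(1)$. Say that GW is exact if, with high probability, $\Pi^*$ is the unique global minimizer.*

1. ***(Low degree)*** *If $\chi\le\frac12-\delta$, then GW fails.*
2. ***(High degree)*** *If $\chi\ge1+\delta$, then GW is exact.*
3. ***(Alternation)*** *Suppose $\delta\le\theta\le1-\delta$. Then GW fails if $(1+\theta)\chi\le1-\delta$, and it is exact if $(1+\theta)\chi\ge1+\delta$.*

As $\chi$ runs from $0.6$ to $0.9$, the ratio $\log n/\log\lambda$ crosses order $\sqrt{\log n}$ integers. Between any two consecutive ones, GW fails at $\theta=0.05$ and is exact at $\theta=0.9$. Increasing the density at fixed correlation therefore repeatedly destroys exact recovery.

The next result concerns iPG [1, Algorithm 1], run with an inverse step size $\gamma>2\|C\|_2\|C'\|_2$ and summable tolerances $\varepsilon_k$.

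**Corollary 3.2 (The limit of iPG).** *Assume (2.1) and fix $\delta\in(0,1)$. The following statements hold with high probability.*

1. ***(Failure from every start)*** *If $K\to0$, then for every initial point, every accumulation point of iPG has only $o(n)$ true pairs in its support.*
2. ***(Recovery from a warm start)*** *Suppose $K\ge(2+\delta)\log n$ and $\sum_k\varepsilon_k\le1/(\gamma n^2)$. Then iPG converges to $\Pi^*$ from every $\Pi^0\in\mathcal U$ with $\alpha(\Pi^0)\ge\delta$.*

In both statements the initial point may depend on the graphs.

## 4 Conclusions

On sparse correlated random graphs, shortest-path GW reduces to a competition between matching degrees and matching shared geodesics. Theorem 2.1 determines the outcome. At constant noise and polylogarithmic degree in the range (2.1), degree matching wins, and no improvement in the solver can recover the alignment.

The results are asymptotic, and the exponent $1/500$ has not been optimized. They do not cover the dense, diameter-two graphs in the experiments of [1], where the distance matrix is essentially an affine function of the adjacency matrix. We also leave open whether a first-order method started at the product coupling finds $\Pi^*$ when it is the global minimizer.

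## Appendix A. Preliminary Estimates

We take $n$ large, so that $r+2\le L\le\lambda$. Note that $r\ge500$, that $1/\lambda<\mu_r\le1<\mu_{r+1}\le\lambda$, and that $\lambda^{-1/2}\le\eta\le\zeta=o(1-s)$.

**Lemma A.1 (Size of the parameters).** *We have $1/(e\lambda)\le a=O(1)$, $b=O(1)$, and*

$$\Omega(s^r\lambda/\log\lambda)\le\kappa\le O(s^r\lambda^2).$$

*If $\theta$ is bounded away from $0$ and $1$, then $\kappa\sim s^r\lambda^{1+\theta}$.*

*Proof.* The $t$-th term of $b$ lies between $\nu_te^{-2\mu_t}$ and $\nu_te^{-\mu_t}$. In both $a$ and $b$, the terms with $t<r$ sum to $O(1/\lambda)$ times the term $t=r$. This gives the bounds on $a$. It also gives $b=O(s^ra)$, and hence the upper bound on $\kappa$.

Let $t\in\{r,r+1\}$ index the larger of the last two terms of $a$. That term is at least $1/(e\lambda)$, so $\mu_t=O(\log\lambda)$. Therefore

$$b\ge s^t(\mu_te^{-\mu_t})^2/\mu_t=\Omega(s^ra^2/\log\lambda).$$

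Finally, if $\theta$ is bounded away from $0$ and $1$, then $\mu_r=\lambda^{-\theta}\to0$ and the terms $t=r+1$ are negligible. Thus $a\sim\mu_r$ and $b\sim s^r\mu_r$. ∎

The *type* of a vertex $i$ is the pair $(\deg_Gi,\deg_{G'}i)$.

**Lemma A.2 (Regularity).** *With high probability, the following properties hold, as do their analogues with $G$ and $G'$ exchanged.*

**(R1)** *$H$ has maximum degree at most $3\lambda-1$. No subgraph of $H$ on at most $200$ vertices has more edges than vertices.*

**(R2)** *For all $d,d'\le3\lambda$, the number of vertices of type $(d,d')$ is within $n^{2/3}$ of its mean. Moreover,*

$$\max_i|x_i|=O(\sqrt L),\quad \max_iz_i^2\le(2+o(1))L,\quad \Big|\frac1n\sum_ix_i\Big|\le\eta,\quad \frac1n\sum_ix_i^2\le2,\quad\frac1n\sum_iz_i^2\le2.$$

**(R3)** *For all $i$ and $t\ge0$, we have $|B_t(i)|\le2\lambda^t$ and $|B^J_t(i)|\le2(\lambda s)^t$. For $1\le t\le r-1$ and $1\le|S|\le2$,*

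$$|B_t(i)|=\lambda^t\Big(1+\frac{x_i}{\sqrt\lambda}+O\Big(\frac{\sqrt L}\lambda\Big)\Big),\qquad |B^J_t(S)|=|S|(\lambda s)^t(1+O(\eta)).$$

**(R4)** *$G$ has diameter at most $D:=r+2$.*

**(R5)** *For all $i,j$ and $0\le t,t'\le r-1$,*

$$|B_t(i)\cap B'_{t'}(j)|=(\lambda s)^{(t+t')/2}\big(\mathbf 1_{i=j,\,t=t'}+O(\eta)\big)+O(L\lambda^{t+t'}/n).$$

*Proof.* **(R1).** The mean degree of $H$ is at most $2\lambda$, and $\lambda\gg L$. Chernoff's inequality gives the degree bound. The expected number of forbidden subgraphs is $O(\lambda^{201}/n)=o(1)$.

**(R2).** Resampling one vertex pair changes a type count by at most $2$, and changes it at all with probability at most $4p$. By the Efron–Stein inequality, each count has variance $O(n\lambda)$. Chebyshev's inequality and a union bound over the $O(\lambda^2)$ types prove the first claim.

The bounds on the mean squares follow from this claim and from $\mathbb Ex_i^2,\mathbb Ez_i^2\le1+o(1)$. The average of the $x_i$ has second moment $O(1/n)$. The bounds on the maxima follow from Bernstein's inequality. For $z_i$, we use that $\deg_Gi-\deg_{G'}i$ is a sum of independent centered $\{0,\pm1\}$ variables with total variance $(2+o(1))(1-s)\lambda\gg L$.

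**(R3).** Run breadth-first search from $S$ in one of the graphs $G,G',J$, and let its edge probability be $\lambda_0/n$. Given the layers $S_0,\dots,S_t$, the size of $S_{t+1}$ is binomial with mean at most $\lambda_0|S_t|$. As long as the explored set has size $O(\lambda_0^t)$, this mean is $\lambda_0|S_t|(1-O(\mu_{t+1}))$.

By Chernoff's inequality and induction, with failure probability $n^{-10}$ per step,

$$|S_{t+1}|=\lambda_0|S_t|\Big(1+O\big(\sqrt{L/\lambda_0^{t+1}}\big)+O(\mu_{t+1})\Big)\qquad(t+1\le r-1).$$

The error at $t=0$ is $O(\eta)$, and the later errors sum to $O(\sqrt L/\lambda)$. The inner layers form an $O(1/\lambda)$ fraction of a ball. This gives the two-sided estimates. The same induction, using only upper tails, gives the upper bounds for all $t$.

**(R4).** Fix $i\ne v$ and run the search from $i$ in $G-v$ for two further steps. With probability $1-O(n^{-9})$, layer $r$ has at least $\lambda^r/3\ge n/(3\lambda)$ vertices, and the ball of radius $r+1$ has at least $n/5$. The vertex $v$ has a neighbor in this ball except with probability $e^{-\lambda/5}$. A union bound finishes the proof.

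**(R5).** Condition on $G$ and $J$, and let $T$ be a vertex set determined by them. The edges of $G'\setminus J$ are now independent, each with probability at most $p$. Let $S'_q$ denote the layers of the search from $j$ in $G'$.

For $v\in B'_{t'}(j)\setminus B^J_{t'}(j)$, consider the last edge outside $J$ on a geodesic from $j$ to $v$. This gives

$$|B'_{t'}(j)\cap T|\le|B^J_{t'}(j)\cap T|+\sum_{q=1}^{t'}\ \sum_{u\in S'_{q-1}}\ \sum_{w\notin B'_{q-1}(j)}\mathbf 1_{uw\in G'\setminus J}\,|B^J_{t'-q}(w)\cap T|.$$

Given the search up to layer $q-1$, the indicators in the $q$-th sum are independent. Suppose the upper bounds of (R3) hold for $J$ and for the layers already explored. Then the weights are at most $W=2(\lambda s)^{t'-q}$, and for each $u$ they sum to at most $W|T|$. The $q$-th sum therefore has mean at most $2W\lambda^q|T|/n$. By Chernoff's inequality, it is $O(W\lambda^q|T|/n+WL)$ except with probability $n^{-10}$. Summing over $q$ yields

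$$|B'_{t'}(j)\cap T|\le|B^J_{t'}(j)\cap T|+O\big(\eta(\lambda s)^{t'}\big)+O(L\lambda^{t'}|T|/n). \tag{A.1}$$

By symmetry, assume $t'\le t$, and take $T=B_t(i)$. The case $t=0$ is trivial. Otherwise there are three cases.

- If $t'<t$, the first term of (A.1) is at most $2(\lambda s)^{t'}=O(\eta)(\lambda s)^{(t+t')/2}$.
- If $t'=t$ and $i=j$, the first term is $|B^J_t(i)|$. This is also a lower bound for the intersection, and (R3) applies.
- If $t'=t$ and $i\ne j$, apply (A.1) again, with the graphs exchanged and $T=B^J_t(j)$. It remains to bound $|B^J_t(i)\cap B^J_t(j)|$. This equals $|B^J_t(i)|+|B^J_t(j)|-|B^J_t(\{i,j\})|$, which is $O(\eta)(\lambda s)^t$ by (R3).

A union bound over $i,j,t,t'$ completes the proof. ∎

We call $(G,G')$ *regular* if it has the properties in Lemma A.2.

## Appendix B. Proof of Proposition 2.1

Put $h=15$ and $m=\lceil\lambda^{17}\rceil$. Consider a list of at most $m$ vertex pairs $(k,l)$, where $k=l$ is allowed. The list is *separated* if vertices from different pairs are at distance more than $55$ in $H$. For each pair in the list, let

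$$U_{kl}=B^H_h(\{k,l\}),\qquad \partial_{kl}=U_{kl}\setminus B^H_{h-1}(\{k,l\}).$$

Let $U$ be the union of the sets $U_{kl}$. For regular graphs, $|U_{kl}|\le2(3\lambda)^h$ and $|U|=O(\lambda^{32})$.

For a fixed list, let $\mathcal F$ be generated by $U$ and by the restrictions of both graphs to $U$ and to $[n]\setminus U$. A search to depth $h$ does not examine the pairs joining its last layer to the unexplored vertices. Hence, given $\mathcal F$ and on the event that the sets $U_{kl}$ are disjoint, the edge variables of the pairs

$$(u,v),\qquad u\in\textstyle\bigcup\partial_{kl},\quad v\notin U, \tag{B.1}$$

are independent and have their original law.

For $u\in\partial_{kl}$, let $\rho(u)$ be its distance from $k$ in $G[U_{kl}]$, and let $\rho'(u)$ be its distance from $l$ in $G'[U_{kl}]$. Both lie in $[h,\infty]$. Define a surrogate for $C_{ik}$ by

$$\widehat C(i)=\min\Big\{D,\ \min\big\{\rho(u)+1+d_{G-U}(v,i):\ u\in\partial_{kl},\ v\notin U,\ uv\in G\big\}\Big\},$$

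where distances in $G-U$ to vertices of $U$ are infinite. Define $\widehat C'(j)$ in the same way from $\rho'$ and $G'$. Finally, put

$$g_{kl}(i,j)=(\widehat C(i)-c)(\widehat C'(j)-c),\qquad \bar g_{kl}(i,j)=\mathbb E[g_{kl}(i,j)\mid\mathcal F].$$

Both are bounded in absolute value by $D^2\le\lambda^2$.

The next three lemmas compare the true distances with the surrogates, compute $\bar g_{kl}$, and compare $g_{kl}$ with $\bar g_{kl}$.

**Lemma B.1 (The surrogates are accurate).** *Suppose the graphs are regular and $(k,l)$ belongs to a separated list. Then all but $O(n\lambda^{-6})$ vertices $i$ satisfy the following two conditions.*

*(a) $\widehat C(i)=C_{ik}$.*

*(b) At most $n\lambda^{-h-8}$ vertices $v\in B_r(i)$ have $d_{G-U}(i,v)\ne C_{iv}$.*

*The analogous statement holds in $G'$.*

*Proof.* By (R3), at most $4(r+1)n$ ordered pairs at distance at most $r$ have a geodesic through a given vertex. Hence (b) fails for at most $4(r+1)|U|\lambda^{h+8}=O(\lambda^{56})$ vertices.

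For (a), note that $\widehat C(i)\ge C_{ik}$ by (R4). We may discard the vertices of $U$. For $i\notin U$, follow a geodesic from $k$ to $i$. It first leaves $U_{kl}$ along an edge $uv$ with $u\in\partial_{kl}$, and $v\notin U$ by separation. If it never returns to $U$, then (a) holds.

Otherwise, let $w$ be its next vertex in $U$, and put $q=C_{kw}>h$. Then $i\in B_{D-q}(w)$, a set of size at most $2n\lambda^{2-q}$. We count the possible $i$ in three cases.

- If $w\notin U_{kl}$, then $q\ge40$. This accounts for $O(|U|n\lambda^{-38})=O(n\lambda^{-6})$ vertices.
- If $w\in U_{kl}$ and $q\ge h+8$, the count is $O(\lambda^h\cdot n\lambda^{-h-6})=O(n\lambda^{-6})$.
- If $w\in U_{kl}$ and $q<h+8$, then $w$ ends a *short excursion*: a path of two to seven edges with both ends in $U_{kl}$ and its interior outside. We show below that there are at most four such $w$. They account for at most $8n\lambda^{2-h}$ vertices.

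Suppose five vertices end short excursions. Choose three short excursions, each ending at a vertex that is not an endpoint of the earlier ones. Join all their endpoints to $\{k,l\}$ by shortest paths in $H$. These paths lie in $U_{kl}$, and their union has at most two components. Its number of edges minus its number of vertices is therefore at least $-2$.

Each excursion, added in order, has both ends in the current subgraph and contains a new edge. It therefore increases this difference by at least one. The resulting subgraph has at most $6h+20\le200$ vertices and more edges than vertices, contradicting (R1). ∎

**Lemma B.2 (Conditional moments).** *In the setting of Lemma B.1, suppose that $i$ satisfies (b) in $G$ and that $j$ satisfies (b) in $G'$. Then*

$$\frac\lambda{a^2}\bar g_{kl}(i,j)=(x_i+x_k)(y_j+y_l)+\kappa\mathbf 1_{i=j,\,k=l}+O\big(\zeta(1+\kappa+x_i^2+x_k^2+y_j^2+y_l^2)\big).$$

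*Proof.* We have $\widehat C(i)=\sum_{t=0}^{r+1}\mathbf 1\{\widehat C(i)>t\}$. The event $\{\widehat C(i)>t\}$ says that $G$ has no edge in the $\mathcal F$-measurable set

$$E_t=\{(u,v):\ u\in\partial_{kl},\ v\notin U,\ \rho(u)+1+d_{G-U}(v,i)\le t\}.$$

Define $E'_t$ similarly. By (b), when estimating $p|E_t|$ and $p|E_t\cap E'_{t'}|$ we may replace balls in $G-U$ and $G'-U$ by balls in $G$ and $G'$. The resulting error is $O(p\cdot\lambda^h\cdot n\lambda^{-h-8})=O(\lambda^{-7})$.

Call $t$ *active* if $\mu_t\le20\log\lambda$. Only $t=r+1$ can be inactive. In that case its terms in $a$, $b$ and $c$ are $O(\lambda^{-19})$.

*The mean.* The vertices $u\in\partial_{kl}$ with $\rho(u)=h$ form the set $B_h(k)\setminus B^H_{h-1}(\{k,l\})$, which has size $|B_h(k)|-O(\lambda^{h-1})$. The other $O(\lambda^h)$ vertices have $\rho(u)\ge h+1$, and they contribute $O(\mu_t/\lambda)$ to $p|E_t|$. Put $X=1+|x_i|+|x_k|$. Applying (R3) at $i$ and at $k$ gives

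$$p|E_t|=\mu_t(1+\xi_t)+O(\lambda^{-7}),\qquad \xi_t=\frac{x_i+x_k+O(\eta X)}{\sqrt\lambda}=O(\eta).$$

For $t\le h+1$ this holds trivially, since $p|E_t|$ and $\mu_t$ are both $O(\lambda^{-7})$. Therefore

$$\mathbb P(\widehat C(i)>t\mid\mathcal F)=(1-p)^{|E_t|}=e^{-\mu_t(1+\xi_t)}+O(\lambda^{-7}).$$

For inactive $t$, this probability is $O(\lambda^{-7})$. For active $t$, we have $\mu_t\xi_t=O(\zeta)$, so $e^{-\mu_t\xi_t}=1-\mu_t\xi_t(1+O(\zeta))$. Summing over $t$ and using $a\ge1/(e\lambda)$, we obtain

$$\mathbb E[\widehat C(i)\mid\mathcal F]-c=-\frac a{\sqrt\lambda}\big(x_i+x_k+O(\zeta X)\big). \tag{B.2}$$

The same formula holds for $\widehat C'(j)$, with $y_j$ and $y_l$.

*The covariance.* A pair is absent from both graphs with probability $(1-p)^2+p(s-p)$. The conditional covariance of $\mathbf 1\{\widehat C(i)>t\}$ and $\mathbf 1\{\widehat C'(j)>t'\}$ is therefore

$$(1-p)^{|E_t|+|E'_{t'}|}\left[\Big(1+\frac{p(s-p)}{(1-p)^2}\Big)^{|E_t\cap E'_{t'}|}-1\right]. \tag{B.3}$$

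Here

$$ps|E_t\cap E'_{t'}|=ps\sum_{u\in\partial_{kl}}|B_{t-1-\rho(u)}(i)\cap B'_{t'-1-\rho'(u)}(j)|+O(\lambda^{-7}).$$

Apply (R5) to each summand. All radii are at most $r-h$, so the last error term in (R5) contributes $O(L\lambda^{1-h})$ in total.

The vertices with $\rho(u)=\rho'(u)=h$ form the set $(B_h(k)\cap B'_h(l))\setminus B^H_{h-1}(\{k,l\})$. By (R5), their number is $(\lambda s)^h(\mathbf 1_{k=l}+O(\eta))$. Each of the other $O(\lambda^h)$ vertices has $\rho(u)+\rho'(u)\ge2h+1$, which reduces the main term of (R5) by a factor $O(\lambda^{-1/2})$. It follows that

$$ps|E_t\cap E'_{t'}|=\sqrt{\nu_t\nu_{t'}}\,\big(\mathbf 1_{i=j,\,k=l,\,t=t'}+O(\eta)\big)+O(\lambda^{-7}). \tag{B.4}$$

This also holds when $\min(t,t')\le h$, since the intersection is then empty and $\nu_t=O(\lambda^{-7})$ for $t\le h$.

If $t$ or $t'$ is inactive, the covariance is $O(\lambda^{-7})$, because one of the two events has probability $O(\lambda^{-7})$. If both are active, the prefactor in (B.3) is $e^{-\mu_t-\mu_{t'}}(1+O(\zeta))$, and $\eta\sqrt{\nu_t\nu_{t'}}=O(\zeta)$. Using (B.4) and the inequality $\nu e^\nu\le(1+\nu)(e^\nu-1)$, we find that (B.3) equals

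$$\mathbf 1_{i=j,\,k=l,\,t=t'}\,e^{-2\mu_t}(e^{\nu_t}-1)(1+O(\zeta))+O\big(\eta e^{-\mu_t-\mu_{t'}}\sqrt{\nu_t\nu_{t'}}\big)+O(\lambda^{-7}).$$

The sequence $\nu_t$ grows geometrically and $\mu_r\le1$, so

$$\Big(\sum_te^{-\mu_t}\sqrt{\nu_t}\Big)^2=O(\nu_r+e^{-2\mu_{r+1}}\nu_{r+1})=O(b).$$

Summing over $t$ and $t'$ gives

$$\operatorname{Cov}(\widehat C(i),\widehat C'(j)\mid\mathcal F)=b\big(\mathbf 1_{i=j,\,k=l}+O(\zeta)\big)+O(\lambda^{-5}).$$

Adding the product of the means (B.2) proves the lemma, since $\zeta a^2/\lambda\gg\lambda^{-4}$. ∎

**Lemma B.3 (Concentration for all couplings).** *With high probability, the following statements hold.*

*(a) For every list consisting of one pair $(k,l)$, we have $|\langle g_{kl}-\bar g_{kl},\Pi^*\rangle|\le\lambda^{-4}$.*

*(b) For every separated list of $m$ pairs and every $\Pi\in\mathcal U$, some pair in the list satisfies $|\langle g_{kl}-\bar g_{kl},\Pi\rangle|\le2\lambda^{-4}$.*

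*Proof.* Fix a list and a probability measure $\pi$ on $[n]^2$, both deterministic. Say that $\pi$ is *spread* if

$$\pi\{(i,j):\ d_{G-U}(v,i)\le r-h\ \text{ or }\ d_{G'-U}(v,j)\le r-h\}\le8\lambda^{-h}\qquad\text{for all }v\notin U. \tag{B.5}$$

Let $\mathcal A\in\mathcal F$ be the event that $\pi$ is spread and that the sets $U_{kl}$ are disjoint, each of size at most $2(3\lambda)^h$. Condition on $\mathcal F$ and suppose that $\mathcal A$ holds.

The quantity $\langle g_{kl},\pi\rangle$ is a function of the $O(n\lambda^h)$ independent variables (B.1) with $u\in\partial_{kl}$. Changing the variable at $(u,v)$ affects $g_{kl}(i,j)$ only for the pairs $(i,j)$ in (B.5). It therefore changes the function by at most $\ell=16\lambda^{2-h}$.

Each variable differs from "absent in both graphs" with probability at most $2p$. The Doob martingale thus has increments at most $\ell$ and total conditional variance at most

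$$V=O(n\lambda^h\cdot p\ell^2)=O(\lambda^{-10}).$$

Freedman's inequality [19] bounds the probability of a deviation of size $t$ by $2\exp(-t^2/(2V+2\ell t))$. Hence

$$\mathbb P\big(|\langle g_{kl}-\bar g_{kl},\pi\rangle|>\lambda^{-4}\mid\mathcal F\big)\le e^{-\Omega(\lambda^2)}\le n^{-10}. \tag{B.6}$$

For regular graphs, (R3) shows that every coupling satisfies (B.5), even with $4\lambda^{-h}$ on the right. Taking $\pi=\Pi^*$ and a union bound over $(k,l)$ proves (a).

For (b), note that different pairs in the list use disjoint families of the variables (B.1). So the probability that $\mathcal A$ holds and all $m$ deviations exceed $\lambda^{-4}$ is at most $n^{-10m}$. There are at most $n^{2m}$ lists, and at most $n^{2m}$ empirical measures of $m$ points in $[n]^2$. With high probability, this bad event occurs for no list and no such empirical measure.

Fix regular graphs with this property, a separated list of $m$ pairs, and any $\Pi\in\mathcal U$. Let $\pi$ be the empirical measure of $m$ independent samples from $\Pi$. By Chernoff's inequality, $\pi$ is spread except with probability $ne^{-\lambda^2}$. By Hoeffding's inequality, except with probability $2me^{-\lambda^5/8}$,

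$$|\langle g_{kl}-\bar g_{kl},\pi-\Pi\rangle|\le\lambda^{-4}\qquad\text{for all pairs in the list.}$$

Some outcome $\pi$ therefore has both properties. For this $\pi$ the event $\mathcal A$ holds, so at least one pair has deviation at most $\lambda^{-4}$. That pair satisfies (b). ∎

**Proof of Proposition 2.1.** Assume the conclusions of Lemmas A.2 and B.3. Suppose that $(k,l)$ belongs to a separated list and that $|\langle g_{kl}-\bar g_{kl},\Pi\rangle|\le2\lambda^{-4}$.

Since $\Pi$ has uniform marginals, the pairs $(i,j)$ with an exceptional coordinate in Lemma B.1 carry mass $O(\lambda^{-6})$. All quantities being averaged are $O(\lambda^2)$. Thus

$$\Gamma_\Pi(k,l)=\langle g_{kl},\Pi\rangle+O(\lambda^{-4})=\langle\bar g_{kl},\Pi\rangle+O(\lambda^{-4}).$$

Now average Lemma B.2 against $\Pi$. The exceptional pairs again contribute $O(\lambda^{-4})$ to $\Gamma_\Pi(k,l)$. By (R2) and $\zeta a^2/\lambda\gg\lambda^{-4}$, this proves (2.4) for $(k,l)$, with an implied constant that depends only on $s_0$.

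Call a pair *bad for $\Pi$* if (2.4) fails with that constant. By Lemma B.3(a), no pair is bad for $\Pi^*$. By Lemma B.3(b), for any $\Pi$, a maximal separated list of bad pairs has fewer than $m$ members. Let $T_\Pi$ be the ball of radius $55$ in $H$ around the vertices of such a list. By maximality, every bad pair meets $T_\Pi$. Finally, $|T_\Pi|\le2m(3\lambda)^{55}\le\lambda^{73}$. ∎

## Appendix C. Proof of Theorem 2.1

We work on the event that the graphs are regular and that Proposition 2.1 holds. Define

$$\Delta(d,d')=\frac{(d-d')^2}{2(1-s)\lambda},\qquad R(\Pi)=\sum_{i,j}\Pi_{ij}\,\Delta(\deg_Gi,\deg_{G'}j),$$

$$M_\Pi(k,l)=\frac1{1-s}\Big(\frac\lambda{a^2}\Gamma_\Pi(k,l)-x^\top\Pi y-\frac{x_k^2+y_l^2}2\Big).$$

The marginals are fixed, so a stationary point $\Pi$ maximizes $\langle M_\Pi,\cdot\rangle$ over $\mathcal U$. By (2.4) and $\zeta=o(1-s)$, for $k,l\notin T_\Pi$,

$$M_\Pi(k,l)=K\alpha(\Pi)\mathbf 1_{k=l}-\Delta(\deg_Gk,\deg_{G'}l)+o(1+K+x_k^2+y_l^2). \tag{C.1}$$

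At every entry, both $M_\Pi$ and the main terms of (C.1) are $O(\lambda^6)$. The exceptional entries carry mass at most $2\lambda^{73}/n$ under any coupling. Hence, uniformly in $\Pi,\Pi'\in\mathcal U$,

$$\langle M_\Pi,\Pi'\rangle=K\alpha(\Pi)\alpha(\Pi')-R(\Pi')+o(1+K). \tag{C.2}$$

Since $x^\top\Pi y+(1-s)R(\Pi)$ is constant on $\mathcal U$, it follows that

$$-\frac\lambda{(1-s)a^2}f(\Pi)=\text{constant}+K\alpha(\Pi)^2-2R(\Pi)+o(1+K). \tag{C.3}$$

Put $\psi(\tau)=\mathbb E(\tau-Z^2)_+$, so that $\psi'=F$.

**Lemma C.1 (The linearized problem).** *Uniformly for $\tau$ in bounded subsets of $[0,\infty)$,*

$$\max_{\Pi\in\mathcal U}\,[\tau\alpha(\Pi)-R(\Pi)]=\psi(\tau)+o(1).$$

*This value is attained up to $o(1)$ by a coupling $\Pi_\tau$ with $\alpha(\Pi_\tau)=F(\tau)+o(1)$ and $R(\Pi_\tau)\le\tau F(\tau)+o(1)$.*

*Proof.* By (R2) and the central limit theorem, the empirical law of the $z_i$ converges to the standard normal law. Dropping the off-diagonal terms of $R$ gives

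$$\tau\alpha(\Pi)-R(\Pi)\le\sum_i\Pi_{ii}(\tau-z_i^2)\le\frac1n\sum_i(\tau-z_i^2)_+=\psi(\tau)+o(1).$$

For the converse, fix all vertices with $z_i^2\le\tau$. Among the others, swap vertices of type $(d,d')$ with vertices of type $(d',d)$ for as long as possible. These swaps contribute nothing to $R$. The two types have the same expected count, so by (R2) only $O(\lambda^2n^{2/3})$ vertices remain. Fix these too, at a cost of $O(L/n)$ each. The resulting permutation, divided by $n$, is the required $\Pi_\tau$. ∎

All estimates above are uniform. To prove Statements 1–3, we may therefore take any sequence of graphs in our event and any sequence of stationary points $\Pi$. We pass to a subsequence along which $K\to K_0\in[0,\infty]$ and $\alpha(\Pi)\to\alpha_0$.

**Statement 1.** Suppose first that $K_0<\infty$, and put $\tau_0=K_0\alpha_0$. Stationarity, (C.2) and Lemma C.1 give $\tau_0\alpha(\Pi)-R(\Pi)\to\psi(\tau_0)$. Applying Lemma C.1 at any $\tau\ge0$ then gives

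$$\psi(\tau)\ge\psi(\tau_0)+(\tau-\tau_0)\alpha_0.$$

If $\tau_0>0$, this forces $\alpha_0=F(\tau_0)$. If $\tau_0=0$, it forces $\alpha_0\le F(0)=0$. In both cases $\alpha_0=F(K_0\alpha_0)$, so $\alpha_0\in\{0,\alpha_*(K_0)\}$.

If $K_0=\infty$, compare $\Pi$ with $\Pi^*$ in (C.2). Since $R\ge0$ and $R(\Pi^*)\le2$, we get $K\alpha(\Pi)(1-\alpha(\Pi))\le2+o(K)$. Thus $\alpha_0\in\{0,1\}$.

**Statement 2.** A global minimizer is stationary, so it remains to exclude $\alpha_0=0$ when $K_0>0$.

If $K_0=\infty$, comparison with $\Pi^*$ in (C.3) gives $\alpha_0=1$. If $0<K_0<\infty$, choose $\tau>0$ so small that $K_0F(\tau)>2\tau$. Then

$$K\alpha(\Pi_\tau)^2-2R(\Pi_\tau)\ge F(\tau)\big(K_0F(\tau)-2\tau\big)-o(1),$$

which is bounded away from zero. For a coupling of vanishing accuracy, the same expression is at most $o(1)$. By (C.3), such a coupling is not a global minimizer.

**Statement 3.** We may assume $K_0<\infty$. Put $\tau=K\alpha(\Pi)$. By linear programming duality, there are potentials $\phi_k$ and $\phi'_l$ whose slacks

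$$\phi_k+\phi'_l-M_\Pi(k,l)$$

are nonnegative and vanish on the support of $\Pi$. By (C.2) and Lemma C.1, the mean slack under $\Pi_\tau$ is $o(1)$.

Fix $\omega>0$ and an integer $N\ge2$. Call an integer $d$ *central* if $|d-\lambda|\le\omega\sqrt\lambda$. By the local limit theorem, $\mathbb P(\deg_Gi=d)=\Omega(\lambda^{-1/2})$ for central $d$. Given this event, $\deg_{G'}i$ is a sum of independent indicators with variance at least $(1-o(1))(1-s)\lambda$. The Berry–Esseen theorem then shows that $z_i^2>\tau$ with conditional probability bounded below. By (R2), each central $d$ is therefore the $G$-degree of $\Omega(n/\sqrt\lambda)$ vertices that $\Pi_\tau$ swaps.

Markov's inequality now shows that all but $o(\sqrt\lambda)$ central integers $d$ are *good*, in the following sense. There are distinct $k_d,l_d\notin T_\Pi$ with $\deg_Gk_d=\deg_{G'}l_d=d$ and slack $o(1)$. By (C.1), this means that $\phi_{k_d}+\phi'_{l_d}=o(1)$.

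For a vertex $k$ of type $(d,d')$ with both coordinates central, put

$$d_j=d+\lfloor j(d'-d)/N\rfloor,\qquad 0\le j\le N.$$

Each $d_j$ is central, and it equals $\deg_Jk$ plus a function of the edges of $G\setminus G'$ and $G'\setminus G$ at $k$. Given those edges, if there are at most $3\lambda$ of them, $\deg_Jk$ is binomial with variance $\Omega(\lambda)$. Together with (R2), this shows that any one value of $d_j$ occurs for $O(n/\sqrt\lambda)$ vertices. Hence all but $o(n)$ of these vertices lie outside $T_\Pi$ and have every $d_j$ good.

For such a vertex $k$, add the dual inequalities for the pairs

$$(k,l_{d_1}),\ (k_{d_1},l_{d_2}),\ \dots,\ (k_{d_{N-1}},k),$$

and subtract the relations $\phi_{k_{d_j}}+\phi'_{l_{d_j}}=o(1)$. By (C.1),

$$\phi_k+\phi'_k\ge-\sum_{j=1}^N\Delta(d_{j-1},d_j)-o(1)\ge-\frac{z_k^2}N-o(1+z_k^2).$$

If $\Pi_{kk}>0$, the left side equals $\tau-z_k^2+o(1)$. This forces $z_k^2\le\tau N/(N-1)+o(1)$.

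By (R2), at most $4n/\omega^2$ vertices have a degree that is not central. The limiting fraction of vertices with $\Pi_{kk}>0$ is thus at most $F(\tau_0N/(N-1))+4/\omega^2$. Letting $N,\omega\to\infty$ gives the bound $F(\tau_0)=\alpha_0\le\alpha_*(K_0)$.

**Statement 4.** Suppose $K\ge(2+\delta)L$, and let $\Pi$ be stationary with accuracy at least $\delta$. By Statement 1, $\alpha(\Pi)=1-o(1)$. Put $\delta'=\delta/(2+\delta)$. By (C.1) and (R2), for $k,l\notin T_\Pi$,

$$M_\Pi(k,k)\ge(\delta'-o(1))K,\qquad M_\Pi(k,l)\le o(K)\quad(k\ne l). \tag{C.4}$$

The matrix $\Pi-\Pi^*$ has mass $1-\alpha(\Pi)$ off the diagonal and an equal deficit on it. Stationarity therefore gives

$$0\le\langle M_\Pi,\Pi-\Pi^*\rangle\le-(\delta'-o(1))K(1-\alpha(\Pi))+O(\lambda^{79}/n), \tag{C.5}$$

where the last term accounts for the exceptional entries. Hence $\|\Pi-\Pi^*\|_1=O(\lambda^{79}/n)$.

It follows that $M_\Pi$ and $M_{\Pi^*}$ differ entrywise by $O(\lambda^{85}/n)=o(1)$. Since $T_{\Pi^*}$ is empty, (C.4) in fact holds at every entry. So (C.5) holds without its last term, and $\Pi=\Pi^*$. By Statement 2, this applies to every global minimizer.

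Now suppose $K\le(2-\delta)L$. Then $\lambda=n^{o(1)}$, since otherwise $r$ would be bounded along a subsequence, and Lemma A.1 would make $K$ polynomially large.

Condition on $H$ and $J$. The edges of $H\setminus J$ are assigned to $G$ or to $G'$ by independent fair coins. With high probability, every vertex meets $(2+o(1))(1-s)\lambda\gg L$ such edges. The sum $x_i+y_i$ is determined by $H$ and $J$, and it takes $O(\lambda)$ values. So $H$ has an independent set of size $\Omega(n/\lambda^2)=n^{1-o(1)}$ on which $x_i+y_i$ is constant.

On this set the $z_i$ are conditionally independent. Put $t^2=(2-\delta/2)L$. By the moderate deviation estimate for sums of fair signs, each of the events $z_i\ge t$ and $z_i\le-t$ has probability

$$\exp\big(-(1+o(1))t^2/2\big)=n^{-1+\delta/4+o(1)}.$$

With high probability, the set therefore contains vertices $k$ and $l$ with $z_k\ge t$ and $z_l\le-t$. For these vertices,

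$$x_ky_l+x_ly_k-x_ky_k-x_ly_l=\frac{1-s}2(z_k-z_l)^2\ge2(1-s)t^2.$$

By (2.4) at $\Pi^*$,

$$M_{\Pi^*}(k,l)+M_{\Pi^*}(l,k)-M_{\Pi^*}(k,k)-M_{\Pi^*}(l,l)\ge2t^2-2K-o(L)>0.$$

Swapping $k$ and $l$ is a direction of strict descent, so $\Pi^*$ is not stationary. ∎

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 3.1.** For fixed $s$, we have $K\asymp\kappa$ and $s^r\asymp\lambda^{-1/\chi}$. Lemma A.1 gives

$$\Omega(\lambda^{1-1/\chi}/\log\lambda)\le K\le O(\lambda^{2-1/\chi}).$$

It also gives $K\asymp\lambda^{1+\theta-1/\chi}$ when $\delta\le\theta\le1-\delta$. In each failure case, these estimates give $K\to0$. In each recovery case, $K\ge\lambda^{\Omega(1)}$ and $\log\lambda=\Omega(\sqrt L)$, so $K\gg L$. Theorem 2.1 now applies. ∎

**Proof of Corollary 3.2.** We use two facts from [1, Theorem 2.1]. First, the iterates are bounded and every accumulation point $\Pi^\infty$ is stationary. Second, if $\Pi^0$ is feasible and $\sum_k\varepsilon_k\le1$, summing the approximate descent inequality of that theorem gives

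$$f(\Pi^\infty)\le f(\Pi^0)+O\Big(\gamma n\sum_k\varepsilon_k\Big).$$

Statement 1 follows from the first fact and Theorem 2.1(3).

For Statement 2, we first note that $\kappa\to\infty$. Indeed, $\kappa\ge2(1-s)L$. Along any subsequence on which $(1-s)L$ is bounded, $s^r$ is bounded below, and Lemma A.1 gives $\kappa\to\infty$ there too.

Since $(1-s)R(\Pi)=O(1)$ by (R2), equation (C.3) becomes

$$f(\Pi)=\text{constant}-b\big(\alpha(\Pi)^2+o(1)\big),$$

uniformly on $\mathcal U$. Moreover, $b=\kappa a^2/\lambda\gg1/n$, while $f(\Pi^\infty)\le f(\Pi^0)+O(1/n)$. Hence every accumulation point has accuracy at least $\delta/2$. By Theorem 2.1(4), applied with $\delta/2$, every accumulation point equals $\Pi^*$. The bounded sequence of iterates therefore converges to $\Pi^*$. ∎
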